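# A Sharp Threshold for Fair Message Passing: From Global Convergence to PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair message passing (FMP) builds graph neural network layers by unrolling a primal–dual method for graph denoising with a softmax demographic parity penalty. The penalty is nonconvex, and it has been unclear whether the layers converge. We show that the worst-case answer depends on the ratio of the fairness weight to the size of the smaller sensitive group, and that it changes at $3\sqrt3/2$. Below this value, FMP with its default step sizes converges to the global minimizer on every graph whose groups are large enough, for any number of classes. Above it, we construct two-class instances on bounded-degree graphs where a constant fraction of the predicted labels keeps changing forever. These instances simulate a space-bounded machine. Hence, at ratios arbitrarily close to the threshold, deciding convergence is PSPACE-hard, and a convergent run on $n$ nodes can need $2^{\Omega(n)}$ layers to settle. The examples survive small feature perturbations and every dual step size up to a fixed multiple of $n$.

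## 1. Introduction

Many propagation layers in graph neural networks (GNNs) are gradient steps on a denoising objective. Jiang et al. (2022) used this view to counter topology bias. They added the demographic parity gap of the softmax predictions to the objective, and turned each step of a predictor–corrector method into a layer. The resulting scheme, FMP, alternates neighborhood aggregation with a correction steered by a small dual vector.

This design is justified only if the layers approach a solution of the objective. The conference version (Jiang et al., 2024) appeals to the convergence guarantee of the underlying method. That guarantee assumes a linear map inside the penalty, whereas FMP has a softmax there. Kariotakis and Konar (2026) point out that convergence of FMP to the optimum is unresolved, and they adopt a convex objective instead. We therefore ask: **How large can the fairness weight be before FMP loses its convergence guarantee, and how badly can it then fail?**

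Let $\lambda_f$ be the fairness weight and $n_{\min}$ the size of the smaller group, and put
$$\kappa=\lambda_f/n_{\min},\qquad \kappa^*=3\sqrt3/2 .$$
Our contributions are the following.

- For $\kappa<\kappa^*$ and sufficiently large groups, FMP with its default steps converges to the unique global minimizer. The constant does not depend on the graph, the smoothing weight or the number of classes (Theorem 1).
- The constant cannot be improved. For every $\kappa>\kappa^*$ and every positive smoothing weight, FMP fails to converge on an open set of features on arbitrarily large graphs (Theorem 2).
- Arbitrarily close above $\kappa^*$, deciding convergence is PSPACE-hard, and predictions can take exponentially many layers to settle. This holds with two classes, equal groups and bounded degree (Corollary 1).

## 2. Preliminaries

We consider an undirected graph on $n$ nodes. Let $\tilde{\mathbf A}$ be its symmetrically normalized adjacency matrix with self-loops, and let $\tilde{\mathbf L}=\mathbf I-\tilde{\mathbf A}$, so that $0\preceq\tilde{\mathbf L}\preceq2\mathbf I$. The sensitive attribute $\mathbf s\in\{\pm1\}^n$ defines two nonempty groups of sizes $n_+$ and $n_-$. The row vector $\Delta_{\mathbf s}$ equals $1/n_+$ on the first group and $-1/n_-$ on the second. Sensitive homophily is the fraction of edges that lie within a group.

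The transformed features are $\mathbf X\in\mathbb R^{n\times C}$, where $C\ge2$ is the number of classes. We write $SF$ for the row-wise softmax and $\sigma$ for the logistic function. Unmarked norms are Euclidean or Frobenius norms.

### 2.1 The Objective

With $\mathbf p(\mathbf F)=\Delta_{\mathbf s}SF(\mathbf F)$, FMP aims to minimize
$$h(\mathbf F)=h_s(\mathbf F)+\lambda_f\|\mathbf p(\mathbf F)\|_1,\qquad h_s(\mathbf F)=\tfrac{\lambda_s}2\operatorname{tr}(\mathbf F^\top\tilde{\mathbf L}\mathbf F)+\tfrac12\|\mathbf F-\mathbf X\|^2 .$$
Let $U=[-\lambda_f,\lambda_f]^C$ and $\mathcal L(\mathbf F,\mathbf u)=h_s(\mathbf F)+\langle\mathbf u,\mathbf p(\mathbf F)\rangle$. Then $h=\max_{\mathbf u\in U}\mathcal L(\cdot,\mathbf u)$.

### 2.2 The Layers

We start from $\mathbf F^0=\mathbf X$ and $\mathbf u^0=0$. Each layer computes
$$\begin{aligned}
\bar{\mathbf F}^{k+1}&=\mathbf F^k-\gamma\nabla_{\mathbf F}\mathcal L(\mathbf F^k,\mathbf u^k),\\
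\mathbf u^{k+1}&=\operatorname{Proj}_U\big(\mathbf u^k+\beta\,\mathbf p(\bar{\mathbf F}^{k+1})\big),\\
\mathbf F^{k+1}&=\mathbf F^k-\gamma\nabla_{\mathbf F}\mathcal L(\mathbf F^k,\mathbf u^{k+1}).
\end{aligned}$$
We always assume $0<\gamma\le1/(1+\lambda_s)$ and $\beta>0$. The *default steps* $\gamma=1/(1+\lambda_s)$ and $\beta=1/(2\gamma)$ give the five-step FMP layer. (The 2022 preprint prints $\lambda_f$ in the formula for $\gamma$. We follow the 2024 version.) We say that FMP *converges* if $\mathbf F^k$ has a limit.

## 3. FMP Converges below the Threshold

The positive result rests on the exact curvature of the softmax, which is no larger for many classes than for two.

**Theorem 1.** *Let $\kappa=(1-\mu)\kappa^*$ with $0<\mu\le1$, and suppose $\beta<\gamma^3\mu^4n_{\min}/2$. For the default steps this condition reads $n_{\min}>((1+\lambda_s)/\mu)^4$. Then $h$ has a unique minimizer $\mathbf F^\star$, and $\mathbf F^k\to\mathbf F^\star$. Moreover,*
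$$h\Big(\frac1K\sum_{k=1}^K\bar{\mathbf F}^k\Big)-h(\mathbf F^\star)\le\frac1K\Big(\frac{C\lambda_f^2}{2\beta}+\frac{2\|\mathbf X\|^2}{\gamma^2\mu}\Big).$$

The next bound limits how quickly debiasing can take effect.

**Proposition 1.** *Let $\mathbf F_0^k$ be the iterates with $\lambda_f=0$. For every $\lambda_f$ and $k$,*
$$\|\mathbf p(\mathbf F^k)-\mathbf p(\mathbf F_0^k)\|\le\frac{\beta k}{\sqrt2\,n_{\min}} .$$

Both are proved in Appendix A. We make two observations.

- **Topology bias does not obstruct convergence here.** Theorem 1 makes no assumption on homophily, density or connectivity.
- **The default steps need depth linear in the group size.** For bounded features and fixed $C,\lambda_s,\mu$, Theorem 1 gives objective error $\varepsilon$ per node after $O(n_{\min}/\varepsilon)$ layers. By Proposition 1, removing a constant amount of the parity gap takes $\Omega(n_{\min})$ layers, however large $\lambda_f$ is.

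## 4. FMP Simulates Computation above the Threshold

### 4.1 The Lower Bound

We say that a run has $j$ *reversals* if there are layers $k_0<\dots<k_j$ such that the predicted labels at consecutive ones differ on $\Omega(n)$ nodes. Implied constants depend only on the data fixed in the first sentence of the theorem.

**Theorem 2.** *Fix $\kappa_1>\kappa^*$, $\lambda_s>0$, $\gamma\in(0,1/(1+\lambda_s)]$, $B>0$, a homophily level below $1$, and a deterministic one-tape Turing machine $\mathcal M$ that uses linear space. There are a rational $\kappa_0\in(\kappa^*,\kappa_1)$, a number $\nu>0$ and a polynomial-time algorithm with the following property.*

*Given an input of length $N$, the algorithm outputs a regular graph of constant degree on $n=\Theta(N)$ nodes, two equal groups with at least the prescribed homophily, and bounded rational features with $C=2$. For every $\beta\in(0,Bn]$ and every perturbation of the features by at most $\nu$ per entry:*

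1. *If $\mathcal M$ does not accept the input and $\kappa\ge\kappa_0$, then FMP does not converge and has infinitely many reversals.*
2. *If $\mathcal M$ accepts after $j$ steps and $\kappa=\kappa_0$, then FMP converges and has at least $j$ reversals.*

**Corollary 1.** *Fix $\lambda_s>0$ and use the default steps. For every $\kappa_1>\kappa^*$, deciding whether FMP converges is PSPACE-hard on two-class instances of bounded degree with equal groups and $\kappa\le\kappa_1$. On some such instances FMP converges, but predicted labels still change after $2^{\Omega(n)}$ layers.*

For the first claim, take a linear-space machine for a padded form of quantified Boolean satisfiability, which is PSPACE-complete (Stockmeyer and Meyer, 1973). For the second, take a binary counter.

### 4.2 The Construction

We outline the mechanism here and give the proof in Appendix B.

**Memory.** With two classes, the dual vector reduces to a scalar $v$ with $|v|\le4\kappa$. A community of similar nodes has a signed logit margin $g$, which moves in the direction of $y-g-v\sigma'(g)$, where $y$ is its signed feature margin. This field can have two stable zeros once $v>6\sqrt3=4\kappa^*$. The community then stores one bit. Its upper state disappears at a value $v_+$, and its lower state at a value $v_-<v_+$.

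**Clock.** One large community decides the sign of the parity gap. While it is in the upper state, $v$ rises until that state disappears. Then $v$ falls until the lower state disappears, and the cycle repeats.

**Logic.** Weak links shift the switching points of smaller communities, so that they act as threshold gates. Half of the gates are evaluated at the top of each sweep, and half at the bottom. Edges are undirected, so a gate must be shielded from its successors. We give each gate a small buffer in the opposite sensitive group. The buffer holds the gate's value while the gate is reset, and it is in a known state while the gate is evaluated. The input of $\mathcal M$ is written in the sensitive attributes of the gates.

**Halting.** We place the clipping bound $4\kappa_0$ at $v_+$. An accepting signal pushes the clock's switching point just beyond this bound. The dual variable then freezes, and the remaining gradient descent converges.

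## 5. Related Works

**Fair and unrolled message passing.** The predictor–corrector method converges for convex penalties composed with a linear map (Loris and Verhoeven, 2011), as in elastic GNNs (Liu et al., 2021). The closest result to ours is the linear convergence of FairProp (Kariotakis and Konar, 2026), which constrains group means of the representations and does not cover the softmax penalty. We know of no earlier convergence theorem or counterexample for FMP itself.

**Primal–dual dynamics.** Once convexity is known, our proof of Theorem 1 follows the inexact-oracle idea of Devolder, Glineur and Nesterov (2014). Limit cycles of min–max algorithms are known (Hsieh et al., 2021). So are hardness results for nonconvex–nonconcave objectives (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026) and PSPACE-hardness for online gradient descent (Chatziafratis et al., 2019). In our setting the nonlinearity is prescribed, the objective is linear in one scalar dual variable, and hardness begins at the same constant where guaranteed convergence ends.

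**Computing with bistable elements.** Our clock is a relaxation oscillator in the sense of van der Pol (1926). Interacting bistable elements under a cyclic drive can count and perform small computations (van Hecke, 2021; Keim and Paulsen, 2021). Using a clock to give direction to symmetric interactions is also a known idea (Šíma and Orponen, 2003; Goles et al., 2016). We realize it on an unweighted graph with bounded features, with the fairness multiplier as the only clock.

## 6. Conclusion

On large graphs, the convergence guarantee of FMP extends to every ratio $\lambda_f/n_{\min}$ below $3\sqrt3/2$ and to no ratio above it. Beyond the threshold, no polynomial-time test recognizes the convergent instances unless $\mathrm P=\mathrm{PSPACE}$. The lower bounds are worst-case statements with large constants, and we make no claim about benchmark graphs. We do not treat the boundary case $\kappa=\kappa^*$.

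## Appendix A. Proofs of Theorem 1 and Proposition 1

We begin with the curvature bound.

**Lemma 1.** *For any $C$, the softmax is $\frac12$-Lipschitz. If $\|\mathbf u\|_\infty\le1$, the Hessian of $\mathbf z\mapsto\langle\mathbf u,SF(\mathbf z)\rangle$ has operator norm at most $1/\kappa^*$.*

*Proof.* Let $\mathbf x$ be a unit vector. View $\mathbf x$ and $\mathbf u$ as random variables $x$ and $u$ under the distribution $SF(\mathbf z)$. Under any distribution,
$$\operatorname{Var}x\le\tfrac14(\max x-\min x)^2\le\tfrac12 .$$
The softmax Jacobian is symmetric with quadratic form $\operatorname{Var}x$, which gives the first claim.

The Hessian form is $q=\mathbb E[(u-\mathbb Eu)(x-\mathbb Ex)^2]$. It is linear in $\mathbf u$, so it suffices to bound it from above for nonconstant $\mathbf u\in\{\pm1\}^C$. Put $a=-\mathbb Eu$. Let $x_\pm$ and $W_\pm$ be the mean and variance of $x$ given $u=\pm1$. Conditioning gives
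$$q=\tfrac12(1-a^2)\big[a(x_+-x_-)^2+W_+-W_-\big].$$
If $a\le0$, then $q\le\frac14$. Suppose $a>0$. Since $x_+^2+W_++x_-^2\le\|\mathbf x\|^2=1$, we have $(x_+-x_-)^2\le2(1-W_+)$. So the bracket is at most
$$2a+(1-2a)W_+\le\max\{2a,\ a+\tfrac12\}.$$
On $[0,1]$ we have $a(1-a^2)\le2/(3\sqrt3)=1/\kappa^*$. The function $\frac12(1-a^2)(a+\frac12)$ peaks at $a=(\sqrt{13}-1)/6$, where it is below $0.38<1/\kappa^*$. ∎

Since $\|\Delta_{\mathbf s}\|^2\le2/n_{\min}$, the map $\mathbf p$ is $G$-Lipschitz with $G^2=1/(2n_{\min})$.

*Proof of Theorem 1.* The Hessian of $\langle\mathbf u,\mathbf p\rangle$ is block diagonal over nodes. By Lemma 1, for $\mathbf u\in U$,
$$\mu\mathbf I\preceq\nabla_{\mathbf F}^2\mathcal L\preceq(2+2\lambda_s-\mu)\mathbf I\preceq(2/\gamma-\mu)\mathbf I .$$
Thus $h$ is strongly convex, and $\mathcal L$ has a saddle point $(\mathbf F^\star,\mathbf u^\star)$. A gradient step on $\mathcal L(\cdot,\mathbf u)$ is a $(1-\gamma\mu)$-contraction. Its fixed point $\mathbf F(\mathbf u)$ is $G/\mu$-Lipschitz in $\mathbf u$.

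Put $a_k=\|\mathbf u^{k+1}-\mathbf u^k\|$ and $b_k=\|\mathbf F^k-\mathbf F(\mathbf u^k)\|+Ga_k/\mu$. Then
$$\|\bar{\mathbf F}^{k+1}-\mathbf F(\mathbf u^{k+1})\|\le b_k,\qquad b_{k+1}\le(1-\gamma\mu)b_k+Ga_{k+1}/\mu .$$
Also $\|\mathbf F^0-\mathbf F(0)\|\le\|\mathbf X\|$, because $\mathbf F(0)=(\mathbf I+\lambda_s\tilde{\mathbf L})^{-1}\mathbf X$. Unrolling the recursion and applying Young's convolution inequality gives
$$\sum_{k<K}b_k^2\le\frac{2\|\mathbf X\|^2}{\gamma\mu}+\frac{2G^2}{\gamma^2\mu^4}\sum_{k<K}a_k^2 .$$

Smoothness and weak duality give $\mathcal L(\bar{\mathbf F}^{k+1},\mathbf u^{k+1})\le h(\mathbf F^\star)+b_k^2/\gamma$. For $\mathbf u\in U$, the projection step gives
$$\langle\mathbf p(\bar{\mathbf F}^{k+1}),\mathbf u-\mathbf u^{k+1}\rangle\le\tfrac1{2\beta}\big(\|\mathbf u-\mathbf u^k\|^2-\|\mathbf u-\mathbf u^{k+1}\|^2-a_k^2\big).$$
Add these two inequalities and sum over $k$:
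$$\sum_{k=1}^K\big[\mathcal L(\bar{\mathbf F}^k,\mathbf u)-h(\mathbf F^\star)\big]+\Big(\frac1{2\beta}-\frac1{\gamma^3\mu^4n_{\min}}\Big)\sum_{k<K}a_k^2\le\frac{\|\mathbf u\|^2}{2\beta}+\frac{2\|\mathbf X\|^2}{\gamma^2\mu}.$$
The coefficient of $\sum a_k^2$ is positive. Jensen's inequality and maximization over $\mathbf u$ give the rate.

For $\mathbf u=\mathbf u^\star$, each bracket is at least $\frac\mu2\|\bar{\mathbf F}^k-\mathbf F^\star\|^2$. Hence $\bar{\mathbf F}^k\to\mathbf F^\star$ and $a_k\to0$. Finally, $\|\mathbf F^{k+1}-\bar{\mathbf F}^{k+1}\|\le\gamma Ga_k\to0$. ∎

*Proof of Proposition 1.* Since $\|\mathbf p\|\le\sqrt2$, we have $\|\mathbf u^k\|\le\sqrt2\beta k$. A gradient step on $h_s$ is a $(1-\gamma)$-contraction, so
$$\|\mathbf F^{k+1}-\mathbf F_0^{k+1}\|\le(1-\gamma)\|\mathbf F^k-\mathbf F_0^k\|+\gamma G\|\mathbf u^{k+1}\|.$$
By induction, $\|\mathbf F^k-\mathbf F^k_0\|\le\sqrt2G\beta k$. Multiplying by $G$ gives the claim. ∎

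## Appendix B. Proof of Theorem 2

We use two published results.

- **Expanders** (Alon, 2021, Theorem 1.3). For each fixed $d\ge3$ and every sufficiently large even size, one can construct in polynomial time a $d$-regular graph of that size whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}+1$.
- **Analytic descent** (Absil et al., 2005, Theorem 3.2). A bounded gradient descent sequence with fixed step for a real-analytic $\phi$ converges if each step lowers $\phi$ by at least a fixed positive multiple of $\|\nabla\phi\|^2$.

All constants below are independent of $N$ and $\beta$. They are chosen in the order
$$y,\ M,\ \alpha,\ R,\ \rho,\ L,\ \eta,\ Q,\ Y_0,\ D,\ T,\ n_0,\ Z,\ Y,\ \nu .$$

### B.1 The Hysteresis Loop

Take $C=2$ and equal groups. With $\mathbf S=\operatorname{diag}(\mathbf s)$, define the signed margins $\mathbf g=\mathbf S(\mathbf F_{\cdot,1}-\mathbf F_{\cdot,2})$ and the signed features $\mathbf y=\mathbf S(\mathbf X_{\cdot,1}-\mathbf X_{\cdot,2})$. Then $\mathbf p=(P,-P)$, where $P(\mathbf g)=\frac2n\mathbf 1^\top(\sigma(\mathbf g)-\frac12)$. Writing $\mathbf u^k=\frac n8(v^k,-v^k)$, the layers become
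$$\begin{aligned}
\mathbf g^{k+1}&=(1-\gamma-\gamma\lambda_s)\mathbf g^k+\gamma\big[\mathbf y-v^{k+1}\sigma'(\mathbf g^k)+\lambda_s\mathbf S\tilde{\mathbf A}\mathbf S\mathbf g^k\big],\\
v^{k+1}&=\operatorname{Proj}_{[-4\kappa,4\kappa]}\big(v^k+\tfrac{8\beta}nP(\bar{\mathbf g}^{k+1})\big).
\end{aligned}\tag{1}$$
The predictor $\bar{\mathbf g}^{k+1}$ is given by the first line with $v^k$ in place of $v^{k+1}$.

For a scalar $y>0$, let $V_y(g)=(y-g)/\sigma'(g)=2(y-g)(1+\cosh g)$. This function decreases for $g\le0$. For $g>0$, its derivative has the sign of $y-g-\coth(g/2)$. The function $g+\coth(g/2)$ is strictly convex, with minimum $y_*=\operatorname{arcosh}2+\sqrt3>3$.

So $V_y$ is strictly decreasing if $y<y_*$. If $y>y_*$, it has exactly two critical points: a local minimum $g_->0$ and a local maximum $g_+>g_-$. Their values $v_-<v_+$ tend to $6\sqrt3$ as $y\downarrow y_*$, and $v_+$ is continuous and strictly increasing in $y$.

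Put $c=\frac14\min\{1,\lambda_s\}$. Fix $y>y_*$ such that $v_+$ is rational, $v_+<4\kappa_1$ and $|v_\pm-6\sqrt3|<c$. Set
$$\kappa_0=v_+/4,\qquad I=[-c,\ y+1],\qquad I_v=[-c,\ 6\sqrt3+c].$$
We have $\sigma''\le0$ on $[0,\infty)$, $|\sigma''|\le1/(6\sqrt3)$ and $|\sigma'''|\le1/8$. Hence, for $v\in I_v$,
$$v\sigma''\le\lambda_s/2\ \text{ on }I,\qquad |v\sigma''|\le1+\lambda_s/4\ \text{ on }\mathbb R.\tag{2}$$

We call $e\in\{+,-\}$ an *end* of the loop, and also use $e$ as a sign. Since $V_y(0)=4y>v_+$ and $V_y(y)=0$, the equation $V_y=v_e$ has exactly one solution $\hat g_e\ne g_e$, and
$$0<\hat g_+<g_-<g_+<\hat g_-<y .$$
Let $\ell_e=\hat g_e-g_e$. Then $\omega=\min_e|\ell_e|/(g_+-g_-)>1$.

We call $g$ *high* if $g\ge g_+$ and *low* if $g\le g_-$. For a small $\epsilon>0$ fixed later, the local coordinates at end $e$ are
$$w=\frac{g-g_e}{\ell_e},\qquad t=\frac{\sigma'(g_e)(v_e-v)}{\epsilon\,\ell_e}.$$
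Thus $t$ increases to $0$ as $v$ approaches $v_e$ from inside the loop. The condition $w\le0$ means high at end $+$ and low at end $-$. A switch takes $w$ from near $0$ to near $1$.

### B.2 The Boolean Network

View $\mathcal M$ as a radius-one cellular automaton on a ring of $\Theta(N)$ sites, arranged so that site 1 shows a symbol $\mathrm{acc}$ only after acceptance, and eventually does so in that case. We use two sets of gates.

- $\Gamma_+$ has an AND gate for each site and each triple of symbols. It reads three gates of $\Gamma_-$ and records whether the site's neighborhood shows that triple.
- $\Gamma_-$ has an OR gate for each site and each symbol. It reads the gates of the triples that produce this symbol.

The initial values on $\Gamma_-$ encode the initial configuration. Updating $\Gamma_+$ and then $\Gamma_-$ performs one step. Give these gates multiplicity $r_i=1$.

To the gate for $(1,\mathrm{acc})$ append a path of $2\lceil\log_4N\rceil$ copy gates (we may assume $N\ge3$). They lie alternately in $\Gamma_+$ and $\Gamma_-$, have multiplicities $2,4,8,\dots$, and start at $0$. The last gate $H\in\Gamma_-$ eventually takes the value $1$ if and only if $\mathcal M$ accepts. We have $r_H=\Theta(N)$ and $\sum_ir_i=O(r_H)$.

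Let the constant $d$ bound fan-in and fan-out. Gate $i$ outputs $1$ exactly when the sum over its input set $\mathrm{In}(i)$ exceeds a half-integer $\tau_i\in(0,d)$.

### B.3 The Target System

The nodes will be partitioned into *cells*, each contained in one group. The *active* cells are as follows.

| Cell | Size | Group |
|---|---|---|
| gate $i$ | $Mr_in_0$ | $s_i=-1$ if $i\in\Gamma_-$ starts at $0$, otherwise $+1$ |
| buffer $i'$ of gate $i$ | $r_in_0$ | $-s_i$ |
| clock $O$ | $Rr_Hn_0$ | $+1$ |

A cell has *value* $1$ if it is high and in group $+1$, or low and in group $-1$. In the other two cases it has value $0$. At end $e$, put $z_j=\frac12+es_j(\frac12-w_j)$. This equals the value of cell $j$ when $w_j\in\{0,1\}$.

Couplings $J_{ij}$ between active cells have sign $s_is_j$. The nonzero magnitudes are
$$\begin{gathered}
|J_{ii'}|=1,\quad |J_{i'i}|=M,\qquad |J_{OH'}|=\rho,\quad |J_{H'O}|=\rho R,\\
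|J_{ij'}|=\alpha,\quad |J_{j'i}|=\alpha Mr_i/r_j\quad\text{for }j\in\mathrm{In}(i).
\end{gathered}$$
The size of cell $i$ times $|J_{ij}|$ is symmetric in $i$ and $j$. We will make the mean margins of the active cells obey
$$g_i^{k+1}=g_i^k+\gamma\Big[y-g_i^k-v^{k+1}\sigma'(g_i^k)+\epsilon\Big(b_i-m_ig_i^k+\sum_jJ_{ij}g_j^k+\xi_i^k\Big)\Big],\tag{3}$$
with errors $|\xi_i^k|\le\eta\min_e|\ell_e|$. A further cell, the *probe*, obeys (3) with $b,m,J$ equal to zero and with $y$ replaced by $y_\Pi=(v_++v_-)/8<y_*$.

The *drive* $E_i$ at end $e$ is the bracket in (3), evaluated at $g_i=g_e$ and $\xi_i=0$, divided by $\epsilon\ell_e$. Thus
$$E_i=t+\theta_i^e+\sum_jJ_{ij}w_j,\qquad \theta_i^e=\Big(b_i-\big(m_i-\textstyle\sum_jJ_{ij}\big)g_e\Big)\Big/\ell_e .$$
Any pair $(\theta_i^+,\theta_i^-)$ determines $b_i$ and $m_i$, with
$$m_i=\sum_jJ_{ij}+\frac{\theta_i^+|\ell_+|+\theta_i^-|\ell_-|}{g_+-g_-}.\tag{4}$$
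For gates and buffers, choose these offsets so that at each end $e$
$$\begin{aligned}
E_{i'}&=t+M-1-Mw_i+\textstyle\sum_{j\ne i}J_{i'j}w_j,\\
E_i&=t+2-w_{i'}+\textstyle\sum_{j\in\mathrm{In}(i)}J_{ij'}w_{j'}&&(i\notin\Gamma_e),\\
E_i&=t+1-w_{i'}+\alpha\Lambda_i&&(i\in\Gamma_e),
\end{aligned}\tag{5}$$
where $\Lambda_i=-es_i\big(\sum_{j\in\mathrm{In}(i)}z_{j'}-\tau_i\big)$. The last line is admissible because the coefficient of $w_{j'}$ in $\alpha\Lambda_i$ is $J_{ij'}$.

For the clock, take $m_O=\rho$ and $b_O=-\rho\ell_+/2$. At end $+$ this gives
$$E_O=t+\rho\,(w_{H'}-\tfrac12).\tag{6}$$

Choose an integer $M\ge5$ with $\omega(M-1)>M+1$, and put $\alpha=1/(20Md)$. Let $g_0=(g_++g_-)/2$, and let $\chi>0$ be the minimum of $|\sigma(g)-\sigma(g_0)|$ over $|g-g_0|\ge(g_+-g_-)/8$. Choose the integer $R$ so that, for all $N$,
$$2(M+1)\sum_ir_i+2r_H\le\chi Rr_H/3 .\tag{7}$$

Next choose a rational $\rho\le1/(10R)$ such that $|E_O-t|\le\alpha/16$ at both ends whenever all means lie in $I$. Choose $L\ge3$ such that all drives are at most $-1$ whenever $t\le-L$ and all means lie in $I$. Finally, choose $\eta\le\min\{\alpha/48,\rho/9\}$ with
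$$4\eta\max_e|\ell_e|\le\min\{c,\ g_+-g_-,\ g_--\hat g_+,\ \hat g_--g_+\}.$$

With these choices, $\sum_{j\ne i}|J_{i'j}|\le\frac15$ for a buffer, and the input couplings of a gate total at most $\frac1{100}$. Define $a_i=m_i-\sum_j|J_{ij}|$. By (4),
$$a_i\ge\omega(\theta_i^++\theta_i^-)-2\sum_j|J_{ij}| .$$
This is at least $2\omega(M-1)-2M-\frac25>0$ for a buffer, and at least $2.99-2.02>0$ for a gate. The parameters $a_i,b_i,m_i,J_{ij}$ range over a finite set independent of $N$.

**Lemma 2 (Switching).** *For every sufficiently small $\epsilon$ there is $T$ such that the following holds at each end, for solutions of (3) with all means in $I$ and $v\in I_v$.*

*(a) If $w_i\le0$ and $E_i\le-\eta$, then $w_i\le0$ at the next layer.*

*During any stretch of layers with $t\in[-L-1,1]$:*

*(b) After $T$ layers, every active cell has $w_i\in[-\eta,1+\eta]$.*

*(c) The conditions $w_i\ge\eta$ and $w_i\ge1-\eta$ each persist once they hold. The second holds $T$ layers after the first does, and also after $T$ consecutive layers with $E_i\ge3\eta$.*

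*(d) After $T$ layers, the mean of the probe has sign $-e$ and is bounded away from $0$ by a constant.*

*Proof.* Freeze $v$, $\xi_i$ and the other means. By (2), the update of $g_i$ has derivative at least $1-\gamma(1+\lambda_s/2+\epsilon m_i)\ge0$ on $I$. In local coordinates it is therefore a nondecreasing map
$$w\mapsto w+\gamma[\varphi(w)+\epsilon\psi(w)],\qquad \varphi=\sigma'(g)\,(V_y(g)-v_e)/\ell_e ,$$
with $\varphi(0)=0$ and $|\psi(0)-E_i|\le\eta$. This proves (a).

The function $\varphi$ is positive for $w<1$ except at $0$, and negative for $w>1$. For $t\in[-L-1,1]$, the functions $\psi$ are uniformly bounded and Lipschitz, independently of $\epsilon$. Pick $\eta'\in(0,\eta]$ such that $|\psi(w)-\psi(0)|\le\eta$ for $|w|\le\eta'$.

For small $\epsilon$, the increment of $w$ is at least a positive constant on $\{w\le1-\eta,\ |w|\ge\eta'\}$, and at most a negative constant on $\{w\ge1+\eta\}$. If $E_i\ge3\eta$, it is at least $\gamma\epsilon\eta$ on $\{|w|\le\eta'\}$. By monotonicity, the levels $-\eta$, $\eta$ and $1-\eta$ cannot be crossed downward, and $1+\eta$ cannot be crossed upward. Since $I$ is bounded, (b) and (c) follow.

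For (d), $V_{y_\Pi}$ is strictly decreasing and $V_{y_\Pi}(0)=(v_++v_-)/2$. So $y_\Pi-g-v_e\sigma'(g)$ changes sign once, from positive to negative, at a point of sign $-e$. The argument for (b) brings the mean close to that point. ∎

### B.4 Realization by a Graph

We add three kinds of passive cells.

- **Anchors.** Each gate or buffer $i$ gets an anchor of the same size and group. The two are coupled in both directions with a positive rational strength $a_i'$ close to $a_i$.
- **Probe.** It has size $r_Hn_0$ and lies in group $+1$.
- **Ballast.** Each group gets one positive and one negative cell, initially of size $Z|O|$. Add $\lfloor R(\sigma(g_0)-\frac12)\rfloor r_Hn_0$ nodes to each negative cell. Then enlarge the two ballast cells of the smaller group equally until the groups have the same size.

The signed feature is $y+\epsilon(b_i-a_i'Y_0)$ on an active cell, with $a_O'=0$. It is $Y_0$ on anchors, $y_\Pi$ on the probe and $\pm Y$ on ballast. We take $\mathbf X=\frac12(\mathbf S\mathbf y,-\mathbf S\mathbf y)$ and allow any perturbation of size $\nu$ per entry. Halving $\nu$ at the end leaves room to round to rationals.

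Let $Q$ be a common denominator of all coupling strengths, including those of anchors. For a large integer $D$, put $\epsilon=\lambda_sQ/D$. Join coupled cells by a biregular bipartite graph in which each node of cell $i$ has $Q|J_{ij}|$ neighbors in cell $j$. The edge counts on the two sides agree, so such a graph is obtained by assigning neighbors cyclically.

Inside each cell, place an expander whose degree brings the total degree to $D-1$. All these graphs exist if $n_0$ is a large multiple of $4$. The result has $n=\Theta(N)$ nodes and homophily $1-O(1/D)$, and it is computable in polynomial time.

**Lemma 3 (Realization).** *The remaining constants can be chosen so that the following holds as long as $v$ has stayed in $I_v$.*

*(a) In each cell, the root-mean-square deviation of the margins from their mean is $O(\nu)$.*

*(b) The means of the active cells and of the probe lie in $I$ and obey (3). All active cells start high.*

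*(c) One layer changes $t$ by at most $\eta/(2T+2)$. If $|g_O^{k+1}-g_0|\ge(g_+-g_-)/4$, then the step from $v^k$ to $v^{k+1}$, before projection, has the sign of $g_O^{k+1}-g_0$. Its size is then bounded below independently of $k$.*

*Proof.* (a) Let $\zeta^k$ be the largest such deviation. Every block of $\tilde{\mathbf A}$ maps constant vectors to constant vectors. On zero-mean vectors, a diagonal block has norm at most $(2\sqrt D+2)/D$. The off-diagonal blocks in one block row have total root-mean-square operator norm $O(1/D)$. Take $D$ so large that these bounds sum to at most $\frac14$. Then (1) and (2) give
$$\zeta^{k+1}\le\big[1-\gamma-\gamma\lambda_s+\gamma(1+\tfrac{\lambda_s}4)+\tfrac{\gamma\lambda_s}4\big]\zeta^k+2\gamma\nu=(1-\tfrac{\gamma\lambda_s}2)\zeta^k+2\gamma\nu .$$
Hence $\zeta^k\le(2+4/\lambda_s)\nu$. The same bound holds for the predictor.

(b) Average (1) over a cell. By biregularity, a coupled cell $j$ contributes exactly $\epsilon(J_{ij}g_j-|J_{ij}|g_i)$ to the bracket in (3). By (a), replacing the average of $\sigma'$ by its value at the mean costs $O(\nu)$.

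Fix a tolerance $\iota\in(0,1)$. We show by induction that anchor means stay within $\iota$ of $Y_0$, while active and probe means stay in $I$. An anchor's new mean is a convex combination of its old mean and a number $Y_0+O(e^{-Y_0}+\epsilon Y_0+\nu)$. Taking $Y_0$ large, and then $\epsilon$ and $\nu$ small, preserves its bound.

An active cell then obeys (3) with
$$\xi_i=a_i'(g_{\text{anchor}}-Y_0)+(a_i-a_i')g_i+O(\nu/\epsilon).$$
For the clock and the probe only the last term is present. This error is small enough if $|a_i-a_i'|$, $\iota$ and $\nu$ are.

For $v\in I_v$ and small $\epsilon$, the bracket in (3) is positive at $-c$ and negative at $y+1$. This includes the probe, since $y_\Pi+c-v/4\ge c/2$. The update is nondecreasing on $I$, so it preserves $I$. Initially, active means equal $y+O(\epsilon+\nu)>g_+$.

(c) Ballast means stay within $3$ of $\pm Y$, also for the predictor, because $|v\sigma'|<2.7$. By the choice of ballast sizes,
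$$\tfrac n2P(\bar{\mathbf g})=|O|\big(\sigma(\bar g_O)-\sigma(g_0)\big)+\mathrm{err}.$$
Gates, buffers, anchors, the probe and the rounding of sizes contribute at most $\chi|O|/3$ to the error, by (7). The rest of the error is at most $n(e^{3-Y}+O(\nu))$. For any given $Z$, this is at most $\chi|O|/3$ once $Y$ is large and $\nu$ is small.

Thus $|P|=O(1/Z)$, and $|v^{k+1}-v^k|\le8B|P|$ is as small as we wish when $Z$ is large. In particular, we may assume
$$|\bar g_O^{k+1}-g_O^{k+1}|\le\tfrac14|v^{k+1}-v^k|\le(g_+-g_-)/8 .$$
Under the hypothesis of (c), $P$ therefore has the stated sign, and $|P|\ge2\chi|O|/(3n)$. ∎

### B.5 The Trajectory

Let $\kappa\ge\kappa_0$, so that the projection can act only at $v\ge v_+$ in the range considered. We argue by induction over layers. The trajectory described below keeps $v$ in $[0,v_++O(\epsilon)]$, which lies in the interior of $I_v$. Since dual steps are small, Lemmas 2 and 3 continue to apply.

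At the start all active cells are high. They stay high, and $v$ rises, until $t$ reaches $-L-1$ at end $+$. From then on, a *visit* to an end is a maximal stretch of layers with $t\ge-L-1$ there. For small $\epsilon$, the two ranges of $v$ are disjoint. Between visits, high cells stay high and low cells stay low, by Lemma 2(a) and the choice of $L$.

At end $e$, call the gates of $\Gamma_e$ *readers* and the other gates *senders*. We maintain the following invariant at the start of each visit.

> Every active cell is high or low. The clock, the readers and the buffers of the senders have $w\le0$.

It holds at the first visit, where the senders carry the initial values of the network. We show that each visit updates the readers correctly.

**Entry.** While $t\le-\alpha/8$, we have $E_O\le-\eta$. So the clock keeps $w_O\le0$, and $t$ increases. By Lemma 3(c), $t$ spends at least $T$ layers in each of
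$$[-L-1,-L],\qquad[-3,-\tfrac52],\qquad[-\alpha/4,-\alpha/8].$$
A cell that enters with $w>0$ is in the opposite state, so it has $w\ge\eta$. After the first interval, each active cell is therefore either *unswitched*, with $w\in[-\eta,0]$, or *switched*, with $w\in[1-\eta,1+\eta]$. No value has changed so far. Switched cells remain switched for the rest of the visit.

**Buffers copy.** While $t\le-\frac52$, all gate drives in (5) are below $-\eta$. So no gate changes state.

If a gate is unswitched, its buffer has drive at least $-3+M-1-\frac14\ge\frac34$ throughout the second interval, and becomes switched. If a gate entered switched, it is a sender, so its buffer entered unswitched. That buffer has drive at most $t-1+M\eta+\frac14\le-\eta$ for all $t\le\frac12$, and stays unswitched.

Consequently, from $t=-\frac52$ on, the buffers of all readers are switched. The buffer of each sender is in the state opposite to the sender's entry state. It is also in the opposite group, so it carries the sender's entry value.

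**Readers evaluate and senders reset.** Let $\Lambda_i^0$ be $\Lambda_i$ evaluated at these exact Boolean values, so that $|\Lambda_i^0|\ge\frac12$. From now on, a reader satisfies
$$|E_i-t-\alpha\Lambda_i^0|\le2\eta .$$
If $\Lambda_i^0>0$, its drive in the third interval is at least $\alpha/4-2\eta\ge3\eta$, and it switches. If $\Lambda_i^0<0$, its drive is at most $-\eta$ for all $t\le\alpha/4$, and it stays unswitched.

A switched reader has value $\frac12(1-es_i)$, and an unswitched one has value $\frac12(1+es_i)$. By the definition of $\Lambda_i$, in both cases this value is $1$ exactly when the sum of the inputs exceeds $\tau_i$.

In the same interval every sender has drive above $\frac12$, so all senders end up switched.

**The clock turns.** Suppose either that $e=-$, or that $e=+$ and $H$ entered with value $0$. In the first case, $E_O\ge\alpha/16\ge3\eta$ once $t\ge\alpha/8$. In the second case $H'$ is switched, so (6) gives $E_O\ge\rho/3\ge3\eta$ once $t\ge0$.

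As long as $w_O<\eta$, Lemma 3(c) makes $t$ increase, or rest at a clipping value $t\ge0$ at end $+$. So $w_O\ge\eta$ holds at most $T$ layers after $t$ reaches the level just stated. After $T$ more layers the clock is switched. Throughout,
$$-\alpha/8-\eta\le t\le\alpha/8+\eta\le\alpha/4,$$
as the preceding steps required.

Now $t$ decreases until the visit ends. The drive bounds above keep all unswitched cells unswitched, and $v$ moves on to the other end. The clock, the senders and the buffers of the readers are all switched. At the other end they have $w\le0$, and the roles of the gates are exchanged. This is the invariant.

**Conclusion.** The visits thus alternate between the two ends and simulate the Boolean network, until $H$ enters a visit to end $+$ with value $1$.

By Lemma 2(d), Lemma 3(a) and Chebyshev's inequality, for small $\nu$ at least three quarters of the probe nodes have a margin of sign $-e$ after $T$ layers of a visit to end $e$. Between consecutive visits, at least $r_Hn_0/2=\Omega(n)$ predicted labels therefore change. If $\mathcal M$ does not accept, there are infinitely many visits, and the probe mean has no limit. This proves part 1.

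Now suppose that $\mathcal M$ accepts after $j$ steps and that $\kappa=\kappa_0$. After at least $j$ reversals, $H$ enters a visit to end $+$ with value $1$. Then $H'$ stays unswitched, and the projection enforces $t\le0$. By (6), $E_O\le-\rho/2\le-\eta$. So the clock stays high, and $v$ reaches $v_+$ in finitely many layers and remains there.

From then on, FMP is gradient descent on the analytic, coercive function $\mathcal L(\cdot,\mathbf u)$ for a fixed $\mathbf u$. For large $D$ we have $\tilde{\mathbf A}\succeq-\frac14\mathbf I$, because its diagonal blocks have eigenvalues at least $-(2\sqrt D+1)/D$ and the remainder has norm $O(1/D)$. Also $\kappa_0/\kappa^*\le1+\lambda_s/4$. By Lemma 1,
$$\nabla_{\mathbf F}^2\mathcal L\preceq\big(2+\tfrac32\lambda_s\big)\mathbf I\prec(2/\gamma)\mathbf I .$$
Each step thus lowers $\mathcal L$ by a fixed positive multiple of the squared gradient norm. The iterates are bounded by coercivity, and they converge by the analytic descent theorem. This proves part 2. ∎
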